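\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\op}{\mathrm{op}}

\title{On the predictability of sliding window clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sliding windows of a random walk are long enough, their $k$-means clustering no longer depends on the walk.
We determine how long is long enough.
Given $n\gg k^2$ windows of length $w$, the optimal clusters become intervals at $w\asymp\frac{n}{k}\log k$, their locations become predictable without the data at $w\asymp n\sqrt{k}$, and (if $k$ divides $n$) their sizes become exactly equal at $w\asymp n^2/k^{3/2}$.
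\end{abstract}

\section{Introduction}

A clustering that can be written down before the data is collected says nothing about the data.
Sliding windows can produce such clusterings.
Given a timeseries $x$ of length $m$ and a window length $w$, consider the $n:=m-w+1$ vectors
\[
x_s:=\left[\begin{array}{cccc}x(s)&x(s+1)&\cdots&x(s+w-1)\end{array}\right],
\qquad s\in[n]:=\{0,\ldots,n-1\}.
\]
A partition $C_1\sqcup\cdots\sqcup C_k=[n]$ is \textit{optimal} if it minimizes the $k$-means objective $\sum_i\cost(C_i)$, where
\[
\cost(C):=\sum_{s\in C}\|x_s-\mu_C\|^2=\frac{1}{2|C|}\sum_{s,s'\in C}\|x_s-x_{s'}\|^2,
\qquad
\mu_C:=\frac{1}{|C|}\sum_{s\in C}x_s.
\]
Keogh and Lin~\cite{KL} reported that the output of this procedure often has little to do with its input.
Alexeev, Luo, Mixon, and Zhang~\cite{ALMZ} explained several such failures, one of which concerns random walks.
They observed experimentally that long windows tend to cluster into intervals of time.
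They also proved that the \textit{expected} objective is minimized precisely by the \textit{balanced} partitions, that is, the partitions into $k$ intervals of length $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$; see Theorem~3 in~\cite{ALMZ}.

That theorem holds for every $w$, even $w=1$, so it does not say when the clusters of an actual walk behave this way.
We ask: \textit{How long must the window be before $k$-means forgets the data?}
The answer is that it forgets in three stages, which are the subjects of Sections~2, 3, and~4:
\begin{center}
\begin{tabular}{|l|l|}
\hline
the optimal clusters are\ldots & threshold for $w$\\\hline
intervals & $(n/k)\log k$\\
predictable, apart from $o(n)$ windows & $n\sqrt{k}$\\
exactly the balanced intervals & $n^2/k^{3/2}$\\\hline
\end{tabular}
\end{center}
We prove both sides of each threshold, for the global optimum and with $k$ allowed to grow.
The first two move in opposite directions as $k$ increases.
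Between them lies a wide range of $w$ in which the clusters are intervals of almost equal length, and yet every guess made in advance misplaces a constant fraction of the windows on average.

To our knowledge, Theorem~3 in~\cite{ALMZ} is the only earlier theorem about these interval clusters.
Related data-independent behavior is known for high-dimensional random walks, whose principal component projections are cosines~\cite{AS} and whose paths converge to the Wiener spiral~\cite{KM}.
Our Lemma~\ref{lem.regular} is in the spirit of the latter result, though the steps $x_{s+1}-x_s$ are shifts of one another and far from independent.

Throughout, $x(0)=0$ and $x(t)-x(t-1)=Z_t$, where the $Z_t$ are independent with zero mean, unit variance, and $\mathbb{E}\exp(Z_t^2/\kappa^2)\leq2$.
We define the walk and its windows on all of $\mathbb{Z}$, but only cluster those indexed by $[n]$.
We assume $k\geq2$ and write $L:=n/k$.
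The small constants $c>0$, the large constants $\Lambda$, and the constants implicit in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\kappa$, while $a\ll b$ means $a/b\to0$.
Intervals of indices consist of integers, $a\pm b$ denotes a number within $b$ of $a$, and $\sum_{u=a}^{b-1}:=-\sum_{u=b}^{a-1}$ when $b<a$.
We freely use two standard facts: an optimal partition assigns each window to a nearest centroid, and no assignment of the windows to $k$ points of $\mathbb{R}^w$ has smaller total squared error.

\section{Interval clusters do not require large windows}

In the experiment of~\cite{ALMZ}, which has $k=3$, interval clusters appear once the window covers a good part of the timeseries.
Suppose instead that $k=n^{1/3}$.
Then a window length of order $n^{2/3}\log n$ turns out to suffice, and this is a vanishing fraction of $m$.
In this section, we show that what matters is whether the window spans about $\log k$ clusters.

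\begin{theorem}
\label{thm.intervals}
The following hold:
\begin{itemize}
\item[(a)]
If $n\geq\Lambda k$, then with probability at least $1-\Lambda ke^{-cwk/n}$, every optimal partition consists of intervals whose lengths are within $1\%$ of $n/k$.
\item[(b)]
If $n/k\to\infty$ and $w\ll\frac{n}{k}\log k$, then with probability tending to $1$, no optimal partition consists of intervals.
\end{itemize}
\end{theorem}

The proof of (a) takes three lemmas.
The first is a routine chaining consequence of the Hanson--Wright inequality~\cite{RV}, which states that every finitely supported matrix $A$ satisfies
\[
\mathbb{P}\big\{|Z^\top AZ-\operatorname{tr}A|>t\big\}
\leq2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\op}\}\big).
\]

\begin{lemma}
\label{lem.chaining}
Let $T\subseteq[-1,1]^2$ be finite, and suppose that for all $\tau,\tau'\in T$,
\[
\|A_\tau\|_F\leq\alpha,\quad
\|A_\tau\|_{\op}\leq\beta,\quad
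\|A_\tau-A_{\tau'}\|_F\leq\alpha\|\tau-\tau'\|^{1/2},\quad
\|A_\tau-A_{\tau'}\|_{\op}\leq\beta\|\tau-\tau'\|^{1/2}.
\]
Then $\mathbb{P}\{\max_\tau|Z^\top A_\tau Z-\operatorname{tr}A_\tau|>t\}\lesssim\exp(-c\min\{t^2/\alpha^2,t/\beta\})$.
\end{lemma}

\begin{proof}
Take $2^{-j}$-nets of $T$ of size $O(4^j)$, and link each point of a net to the nearest point of the previous net.
By Hanson--Wright, the increment along a link at level $j$ has $L^p$ norm $O(2^{-j/2}(\sqrt{p}\alpha+p\beta))$.
Maximizing over a level costs a factor $O(4^{j/p})$.
For $p\geq8$, summing over $j$ shows that the maximum has $L^p$ norm $O(\sqrt{p}\alpha+p\beta)$.
Now apply Markov's inequality and optimize $p$.
\end{proof}

Put $H:=\lceil10^6L\rceil$.
Given $\epsilon\in(0,\frac12]$, we call the walk \textit{$\epsilon$-regular} if
\begin{itemize}
\item[(R1)]
$\langle x_{s+1}-x_s,x_b-x_a\rangle=w(1_{a\leq s}-1_{b\leq s})\pm\epsilon w$ whenever $|s|\leq3n$ and $|a-s|,|b-s|\leq H$, and
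\item[(R2)]
$\|x_a-x_b\|^2\geq wH/50$ whenever $a,b\in[n]$ and $|a-b|\geq H$.
\end{itemize}
Let $F_A(s)$ denote the fraction of the set $A$ that is at most $s$.
Suppose $A,A',B,B'$ are nonempty subsets of an interval in $[-3n,3n]$ of diameter $D\leq H$.
For $s$ in this interval, averaging (R1) gives
\begin{equation}
\label{eq.slope}
\langle x_{s+1}-x_s,\mu_{B'}-\mu_B\rangle=w\big(F_B(s)-F_{B'}(s)\big)\pm\epsilon w.
\end{equation}
Since $\mu_{A'}-\mu_A=\sum_s(F_A(s)-F_{A'}(s))(x_{s+1}-x_s)$, it follows that
\begin{equation}
\label{eq.inner}
\langle\mu_{A'}-\mu_A,\mu_{B'}-\mu_B\rangle
=w\sum_s\big(F_A(s)-F_{A'}(s)\big)\big(F_B(s)-F_{B'}(s)\big)\pm\epsilon wD,
\end{equation}
where the main term is the expectation of the left-hand side.
In particular, within such an interval,
\begin{equation}
\label{eq.ideal}
\|x_a-x_b\|^2=(1\pm\epsilon)w|a-b|,
\qquad
\cost(A)=(1\pm\epsilon)\Phi(A),
\qquad
\Phi(A):=\frac{w}{2|A|}\sum_{s,s'\in A}|s-s'|.
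\end{equation}
As computed in~\cite{ALMZ}, an interval of length $r$ has $\Phi=w(r^2-1)/6$.

\begin{lemma}
\label{lem.regular}
The walk fails to be $\epsilon$-regular with probability $O(ke^{-c\epsilon^2w/L})$.
\end{lemma}

\begin{proof}
We may assume $w\geq H$.
It suffices to verify (R1) for $a=s$ with $\epsilon/2$ in place of $\epsilon$.
For $|h|\leq H$,
\[
\langle x_{s+1}-x_s,x_{s+h}-x_s\rangle=\sum_{i=s+1}^{s+w}\sum_{j=i}^{i+h-1}Z_iZ_j.
\]
The matrix of this form vanishes when $h=0$.
Changing $h$ by $d$ alters $d$ diagonals, which changes the matrix by at most $\sqrt{wd}$ in Frobenius norm and $d$ in operator norm.
Changing $s$ by $d$ alters at most $2dH$ entries, which changes it by at most $\sqrt{2dH}$ in both norms.
Thus, Lemma~\ref{lem.chaining} applies to any $H$ consecutive values of $s$, with $\alpha\asymp\sqrt{wH}$ and $\beta\asymp H$.
A union bound over $O(k)$ such ranges gives (R1).

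For (R2), fix $b\geq a+H$ and split off $\lfloor w/H\rfloor$ blocks of $H$ consecutive coordinates of $x_b-x_a$.
Subtract from each block its mean, and let $Q\leq\|x_b-x_a\|^2$ be the resulting sum of squares.
Within a block, the increments $Z_{b+t}-Z_{a+t}$ are independent with variance $2$, and so $\mathbb{E}Q=\lfloor w/H\rfloor(H^2-1)/3\geq wH/8$.
The matrix $A$ of $Q$ is positive semidefinite, so $\|A\|_F^2\leq\|A\|_{\op}\mathbb{E}Q$, and Cauchy--Schwarz gives $\|A\|_{\op}\leq4H^2$.
By Hanson--Wright, $Q\geq wH/16$ except with probability $2e^{-cw/H}$.

Apply this to the $O(k^2)$ such pairs of multiples of $\lceil H/1000\rceil$ in $[0,2n]$.
The failure probability is $O(\min\{1,k^2e^{-cw/H}\})=O(ke^{-cw/2H})$.
For general $a,b\in[n]$ with $b\geq a+H$, round $a$ down and $b$ up to such multiples.
Under (R1), we obtain $\|x_a-x_b\|\geq(\frac14-2\sqrt{2/1000})\sqrt{wH}\geq\sqrt{wH/50}$.
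\end{proof}

\begin{lemma}
\label{lem.structure}
Suppose $\epsilon$ is sufficiently small and $L\geq1/\epsilon$.
If the walk is $\epsilon$-regular, then every optimal partition consists of intervals whose lengths are within $1\%$ of $L$.
\end{lemma}

\begin{proof}
\textit{Step 1: Every cluster has diameter at most $4000L$ and size at least $cL$.}
Let $\psi(s)$ be the squared distance from $x_s$ to its centroid, and put $R^2:=\max_s\psi(s)$ and $R_0^2:=20wL$.
Every cluster $C$ has an element adjacent to an element of another cluster $C'$, and so $\|\mu_C-\mu_{C'}\|\leq2R+R_0$.
We swap one center, as in local search~\cite{KMNPSW}: reassign $C$ to $\mu_{C'}$, and then reassign any set $B\subseteq[n]$ to any new center $y$.
Optimality gives
\begin{equation}
\label{eq.swap}
\sum_{s\in B}\big(\psi(s)-\|x_s-y\|^2\big)\leq|C|(2R+R_0)^2.
\end{equation}

We claim that $R\leq5R_0$.
If $k<10$, then \eqref{eq.ideal} gives $R^2\leq2wn\leq R_0^2$.
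Otherwise, suppose $R>5R_0$.
Take $y=x_{s_0}$ with $\psi(s_0)=R^2$, an interval $B\ni s_0$ of length $\lceil10L\rceil$, and the smallest cluster $C$.
Since $\|x_s-y\|\leq R_0$ on $B$, \eqref{eq.swap} implies $10(R^2-2RR_0)\leq(2R+R_0)^2$, which is false for $R>5R_0$.
Thus, windows in a common cluster have squared distance at most $2000wL$.
By (R2) and \eqref{eq.ideal}, their indices differ by at most $4000L$.

Next, let $B$ be the first half of the largest cluster $C^*$, and take $y=\mu_B$.
The left-hand side of \eqref{eq.swap} equals $|B|\|\mu_B-\mu_{C^*}\|^2$.
This is $\gtrsim wL^2$ by \eqref{eq.inner}, since $F_B-F_{C^*}\geq\frac14$ on the middle half of $C^*$.
Hence $|C|\gtrsim L$ for every cluster $C$.

\textit{Step 2: Every cluster is an interval.}
Otherwise, let $a$ be the first index that belongs to a non-interval cluster $C$, and let $C'$ be another cluster with an element between $a$ and $\max C$.
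By the choice of $a$, no cluster meets both $[0,a)$ and $[a,n)$.

For $B\in\{C,C'\}$, permute $[a,\max B]$ by moving $B$ to the front and keeping the other indices in order.
This makes $B$ an interval, and it does not increase any distance within another cluster.
The affected clusters lie in $[a,a+12000L]$, so their total $\Phi$ is $O(wL^2)$.
By \eqref{eq.ideal} and optimality, the drop in $\Phi(B)$ is $O(\epsilon wL^2)$.
This drop is $w/|B|$ times the number of triples $s<u<s'$ with $s,s'\in B$ and $u\notin B$, and so
\[
w|B|\sum_{u\notin B}F_B(u)\big(1-F_B(u)\big)\lesssim\epsilon wL^2.
\]
Draw $S\in C$ and $S'\in C'$ uniformly and independently.
By the Efron--Stein inequality and Step~1,
\[
\operatorname{Var}(1_{S'<S})
\leq\mathbb{E}\,F_C(S')\big(1-F_C(S')\big)+\mathbb{E}\,F_{C'}(S)\big(1-F_{C'}(S)\big)
\lesssim\epsilon.
\]
After possibly exchanging the names of $C$ and $C'$, we have $\mathbb{P}\{S'<S\}\leq\eta^2$ with $\eta\asymp\sqrt{\epsilon}$.
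Then $F_{C'}(s)(1-F_C(s))\leq\eta^2$, meaning every $s$ satisfies
\begin{equation}
\label{eq.dichotomy}
F_{C'}(s)\leq\eta\qquad\text{or}\qquad F_C(s)\geq1-\eta.
\end{equation}
Let $q$ and $q'$ be the first indices at which $F_C$ and $F_{C'}$ reach $\frac12$, respectively.
By \eqref{eq.dichotomy} at $q'$ and $q-1$, we have $q\leq q'$, and $[q,q']$ contains at least a third of each of $C$ and $C'$.

The function $f(s):=\|x_s-\mu_C\|^2-\|x_s-\mu_{C'}\|^2$ is nonpositive on $C$ and nonnegative on $C'$.
On $[a,a+8000L]$, \eqref{eq.slope} and \eqref{eq.dichotomy} give
\[
f(s+1)-f(s)\geq2w\big(F_C(s)-F_{C'}(s)-\epsilon\big)
\geq\left\{\begin{array}{cl}w/2&\text{if }q\leq s<q'\\-4\eta w&\text{else.}\end{array}\right.
\]
Comparing with the last element of $C$ and the first element of $C'$ in $[q,q']$, we get $f(q)\leq-cwL$ and $f(q')\geq cwL$.
Since $\eta$ is small, $f$ is negative up to $q$, strictly increasing on $[q,q']$, and positive from $q'$ on.
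So all of $C$ precedes all of $C'$, a contradiction.

\textit{Step 3: The lengths are nearly equal.}
Consider adjacent clusters $[b-r,b)$ and $[b,b+r')$.
By \eqref{eq.inner}, both $x_{b-1}$ and $x_b$ have squared distances $wr/3+O(\epsilon wL)$ and $wr'/3+O(\epsilon wL)$ to the two centroids.
Since each is assigned to a nearest centroid, $|r-r'|\lesssim\epsilon L$.

Suppose the extreme lengths satisfy $r_{\max}-r_{\min}>L/100$, and fix a large constant $T$.
For small $\epsilon$, there are disjoint runs of $T$ consecutive clusters with lengths $r_{\max}+O(T\epsilon L)$ and $r_{\min}+O(T\epsilon L)$, respectively.
Recut the first evenly into $T+1$ intervals and the second into $T-1$.
By \eqref{eq.ideal}, the objective changes by
\[
\frac{w}{6}\Big(\frac{T}{T-1}r_{\min}^2-\frac{T}{T+1}r_{\max}^2\Big)+O(T^2\epsilon wL^2)<0,
\]
a contradiction.
Since $r_{\min}\leq L\leq r_{\max}$, we are done.
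\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.intervals}]
Lemmas~\ref{lem.regular} and~\ref{lem.structure} give (a).
For (b), by passing to subsequences, we may assume that either $k\to\infty$ or $k$ is constant.

Suppose $k\to\infty$.
We first bound the cost of intervals from below.
Let $V(I)$ be the sum of squared deviations of $\{x(t)\}_{t\in I}$ from their mean, so that $\cost(I)=\sum_{t\in[w]}V(I+t)$.
For an interval $I$ of length $r\geq2$, we have $\mathbb{E}V(I)\geq r^2/8$ and $\mathbb{E}V(I)^2\lesssim r^4$.
By Paley--Zygmund, $V(I)\geq r^2/16$ with probability at least some constant $p>0$.

Put $T:=\lceil4/p\rceil$ and select $Tk$ disjoint intervals $I\subseteq[n]$ of length $r:=\lfloor L/T\rfloor$.
For each $t$, the variables $V(I+t)$ are independent, so with probability $1-O(1/k)$, at least $2k$ of them are at least $r^2/16$.
By Markov's inequality, with probability $1-O(1/k)$, this holds for at least half of all $t\in[w]$.
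A partition into $k$ intervals splits fewer than $k$ of the $I$'s, and $V$ is superadditive.
Hence every such partition has objective at least $wkr^2/32\gtrsim wnL$.

We beat this by clustering the windows according to shape, using a crude form of functional quantization~\cite{LP}.
Fix a small $\delta>0$, and put $h:=\lfloor\delta L\rfloor$ and $q_j:=\lfloor x(jh)/\sqrt{h}\rfloor$.
Assign each $x_s$ with $\lfloor s/h\rfloor=j$ to the center $y_j$ defined by $y_j(t):=\sqrt{h}\,q_{j+\lfloor t/h\rfloor}$.
Each coordinate has expected squared error at most $6h$, so the total error is at most $\sqrt{\delta}\,wnL$ except with probability $6\sqrt{\delta}$.

It remains to count the centers.
With $N:=\lceil w/h\rceil=o(\log k)$, call $j$ typical if
\[
|q_j|\leq k^{2/3}
\qquad\text{and}\qquad
\sum_{i=1}^N|q_{j+i}-q_{j+i-1}|\leq\tfrac{1}{10}\log k.
\]
Since $\mathbb{E}|q_j|\leq\sqrt{j}+1$ and $\mathbb{E}|q_{j+1}-q_j|\leq2$, each of the $O(k/\delta)$ relevant indices is atypical with probability $o(1)$, uniformly in $j$.
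So with probability $1-o(1)$, fewer than $k/2$ are atypical.
At most $2^{2N+M}$ vectors in $\mathbb{Z}^N$ have $1$-norm at most $M$, so the typical indices produce at most $k^{2/3+1/10+o(1)}<k/2$ distinct centers.
Thus, intervals are suboptimal with probability at least $1-6\sqrt{\delta}-o(1)$, and $\delta$ was arbitrary.

Now suppose $k$ is constant, so that $w\ll n$.
By Donsker's theorem and Skorokhod's representation, we may assume that $x(\lfloor nu\rfloor)/\sqrt{n}$ almost surely converges to a Brownian motion $W(u)$, uniformly on $[0,2]$.
Consider an outcome for which intervals are optimal infinitely often.
Along a subsequence, their rescaled endpoints converge to $0=t_0\leq\cdots\leq t_k=1$, and their rescaled centroids approach constant vectors with values $a_1,\ldots,a_k$.
Dividing the objective by $wn^2$ and taking limits gives
\[
\sum_{j=1}^k\int_{t_{j-1}}^{t_j}(W(u)-a_j)^2\,du\leq\int_0^1\min_j(W(u)-a_j')^2\,du
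\qquad\text{for all }a'\in\mathbb{R}^k.
\]
Since $W$ is continuous and nonconstant, any finite set of levels can be strictly improved by adding a level.
So the $t_j$ are distinct, as are the $a_j$.
Taking $a'=a$ shows that $W$ stays weakly on one side of $\frac{a_1+a_2}{2}$ on $[0,t_1]$ and weakly on the other side on $[t_1,t_2]$.
This has probability zero, since Brownian motion almost surely has no local point of increase or decrease~\cite{DEK}.
\end{proof}

\section{Predictable clusters require very large windows}

Return to the example $k=n^{1/3}$, and take $w=n$, so that each window covers half of the timeseries.
By Theorem~\ref{thm.intervals}, the clusters are almost certainly intervals of nearly equal length, which makes a balanced partition look like a safe guess.
However, small errors in the lengths add up.
In this section, we show that no guess is accurate until $w$ exceeds $n^{7/6}$.

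We compare two partitions of $[n]$ into $k$ parts with the misclassification metric
\[
\dist(\mathcal{C},\mathcal{G}):=\frac1n\min_{\pi\in S_k}\sum_{i=1}^k|C_i\setminus G_{\pi(i)}|.
\]
Let $\mathcal{C}$ denote an optimal partition, with ties broken by any measurable rule.

\begin{theorem}
\label{thm.predict}
Suppose $n\geq\Lambda k$ and $w\geq\Lambda\frac{n}{k}\log k$, and put $\mathsf{err}:=\min\{1,n\sqrt{k}/w\}$.
\begin{itemize}
\item[(a)]
Every balanced partition $\mathcal{G}$ satisfies $\mathbb{E}\dist(\mathcal{C},\mathcal{G})\lesssim\mathsf{err}+k^2/n$.
\item[(b)]
If $\mathsf{err}\geq\Lambda k^2/n$, then every deterministic partition $\mathcal{G}$ satisfies $\mathbb{E}\dist(\mathcal{C},\mathcal{G})\gtrsim\mathsf{err}$.
\end{itemize}
\end{theorem}

In particular, when $n\gg k^2$, the best guess has vanishing error if and only if $w\gg n\sqrt{k}$.
The term $k^2/n$ accounts for rounding, since two balanced partitions can already be about this far apart.

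The proof follows a mechanical picture.
The endpoints of the clusters, which we call \textit{cuts}, behave like beads joined by springs of stiffness $w/3$, and each bead feels a random force of size $L^2$.
Together, $k$ such forces move the middle bead by about $k^{3/2}L^2/w$, which amounts to $n\sqrt{k}/w$ cluster lengths.
This balance is Larkin's heuristic for elastic media with random pinning~\cite{Larkin}.

Two lemmas make the picture precise.
Given an integer $\ell\in[L/2,2L]$, the force at $u$ is
\[
\xi(u):=\frac{\ell}{\ell+1}\Big(\|x_u-\mu_{(u,u+\ell]}\|^2-\|x_u-\mu_{[u-\ell,u)}\|^2\Big).
\]
Given also $u_0\in\mathbb{Z}$, put $u_j:=u_0+j\ell$, and define the accumulated force $P\colon\mathbb{Z}\to\mathbb{R}$ by
\[
P(u)=0\quad\text{for }-\ell/2\leq u-u_0<\ell/2,
\qquad
P(u+\ell)=P(u)+\xi(u).
\]
The first lemma subtracts a telescoping term from the objective, a device familiar from the study of Frenkel--Kontorova chains.

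\begin{lemma}
\label{lem.springs}
Given integers $0\leq b_0<\cdots<b_J\leq n$ with gaps in $[L/2,2L]$, put $\rho_j:=b_j-b_{j-1}-\ell$.
Then
\[
\sum_{j=1}^J\cost[b_{j-1},b_j)
=\Gamma+\sum_{j=1}^J\bigg(\tau_j\frac{\rho_j(\rho_j-1)}{2}+\sum_{u=b_{j-1}+\ell}^{b_j-1}P(u)\bigg),
\]
where $\Gamma$ does not depend on $b_1,\ldots,b_{J-1}$.
If the walk is $\epsilon$-regular, then $\tau_j=\frac{w}{3}\pm2\epsilon w$ for every choice of cuts.
For deterministic cuts, $\mathbb{E}|\tau_j|\lesssim w$.
\end{lemma}

\begin{proof}
Put $e(a,u):=\cost[a,u+1)-\cost[a,u)$.
Adding a point $y$ to $\ell$ points with centroid $\mu$ raises their cost by $\frac{\ell}{\ell+1}\|y-\mu\|^2$, and so
\[
\xi(u)=\cost[u,u+\ell+1)-\cost[u+1,u+\ell+1)-e(u-\ell,u).
\]
Choose $U$ with $U(u+1)-U(u)=e(u-\ell,u)-P(u)$.
The above identity says that $\Gamma_0:=\cost[u,u+\ell)-U(u+\ell)+U(u)$ does not depend on $u$.
Therefore,
\begin{align*}
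\cost[a,b)
&=\cost[a,a+\ell)+\sum_{u=a+\ell}^{b-1}e(a,u)\\
&=\Gamma_0+U(b)-U(a)+\sum_{u=a+\ell}^{b-1}\big(e(a,u)-e(u-\ell,u)\big)+\sum_{u=a+\ell}^{b-1}P(u),
\end{align*}
and we take $\Gamma:=J\Gamma_0+U(b_J)-U(b_0)$.
For either sign of $\rho:=b-a-\ell$, the first sum in the last line expands into $\rho(\rho-1)/2$ terms of the form $e(a'-1,u)-e(a',u)$ with $1\leq u-a'\leq2L$.
Let $\tau$ be their average, or $w/3$ if there are none.
Writing $r:=u-a'$, $y:=x_{a'-1}-\mu_{[a',u)}$, and $z:=x_u-\mu_{[a',u)}$, we have
\[
e(a'-1,u)-e(a',u)=\frac{\|y\|^2+\|z\|^2}{(r+1)(r+2)}-\frac{2\langle y,z\rangle}{r+2}.
\]
The expectation is a second difference of $w(r^2-1)/6$, namely $w/3$.
For a regular walk, \eqref{eq.inner} puts each of the three inner products within $\epsilon w(r+1)$ of its expectation, for a total error of at most $2\epsilon w$.
The last claim follows from $\mathbb{E}\|y\|^2,\mathbb{E}\|z\|^2\leq wr$.
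\end{proof}

Although $\xi(u)$ is a sum over $w$ coordinates, its size does not grow with $w$.
As the next proof shows, everything cancels except near the two ends of the window.

\begin{lemma}
\label{lem.forces}
Fix $\ell\geq10$, $u_0$, and $J\geq2$.
For every $t>0$, the following hold:
\begin{itemize}
\item[(a)]
The maximum of $|P(u)|$ over $-\ell/2\leq u-u_0\leq3J\ell$ exceeds $t\ell^2\sqrt{J}$ with probability $O(e^{-ct})$.
\item[(b)]
For $\delta\in(0,\frac12)$, the maximum of $|P(u_j+v)-P(u_j)|$ over $0\leq j\leq J$ and $|v|\leq\delta\ell$ exceeds $t\delta\ell^2\sqrt{J}$ with probability $O(e^{-ct})$.
\item[(c)]
If $w\geq J\ell$, then for every nonzero $g\in[0,\infty)^{J-1}$ and every $y\in\mathbb{R}$,
\[
\mathbb{P}\bigg\{\Big|\sum_{i=1}^{J-1}g_i\xi(u_i)-y\Big|\leq t\ell^2\|g\|\bigg\}\lesssim\sqrt{t}+\ell^{-1/16}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $p_a:=1-a/\ell$ for $a\in[\ell]$ and $p_a:=0$ otherwise.
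Then
\[
\frac1\ell\sum_{a=1}^\ell x(s+a)-x(s)=\sum_ip_{i-s-1}Z_i,
\qquad
x(s)-\frac1\ell\sum_{a=1}^\ell x(s-a)=\sum_ip_{s-i}Z_i,
\]
and so
\[
\xi(u)=\frac{\ell}{\ell+1}Z^\top\big(M(u+w)-M(u)\big)Z,
\qquad
M_{ij}(u):=\sum_{s<u}\big(p_{i-s-1}p_{j-s-1}-p_{s-i}p_{s-j}\big).
\]
For $i\leq j$, the first product is supported on $j-\ell\leq s<i$ and the second on $j\leq s<i+\ell$.
Both have the same total $\sum_ap_ap_{a+j-i}$.
Consequently, $M_{ij}(u)$ lies in $[0,\ell]$, is $1$-Lipschitz in $u$, and vanishes unless $|i-u|,|j-u|<\ell$.
Moreover, $M_{ij}(u)\gtrsim\ell$ when $i<u\leq j\leq i+\ell/2$.

Let $A(g,v)$ be the matrix of $\sum_ig_i\xi(u_i+v)$.
As $u$ runs over a progression of step $\ell$, each entry of $M(u)$ is nonzero at most twice, and so
\begin{equation}
\label{eq.frobenius}
\|A(g,v)\|_F\lesssim\ell^2\|g\|,
\qquad
\|A(g,v)-A(g,v')\|_F\lesssim\ell|v-v'|\|g\|.
\end{equation}
Also, $\mathbb{E}\xi(u)=0$, and $P(u_j+v)=\sum_{i\in[j]}\xi(u_i+v)$ for $-\ell/2\leq v<\ell/2$.
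Thus, Lemma~\ref{lem.chaining} gives (a) with parameters $(\frac{v}{\ell},\frac{j}{3J})$ and $\alpha=\beta\asymp\ell^2\sqrt{J}$.
It gives (b) with parameters $(\frac{v}{\delta\ell},\frac{j}{J})$ and $\alpha=\beta\asymp\delta\ell^2\sqrt{J}$.

For (c), the hypothesis $w\geq J\ell$ makes the supports of $\sum_ig_iM(u_i)$ and $\sum_ig_iM(u_i+w)$ disjoint.
Hence the off-diagonal part of $A(g,0)/(\ell^2\|g\|)$ has Frobenius norm $\asymp1$, while the diagonal and each row have squared norm $O(1/\ell)$.
By Chebyshev, the diagonal terms sum to within $\ell^{-1/8}$ of their mean except with probability $O(\ell^{-3/4})$.

For the off-diagonal terms, we use two facts about a quadratic form of variance $1$ whose symmetric matrix has zero diagonal.
If every row has squared norm at most $\theta$, then replacing $Z$ by a standard Gaussian vector changes the distribution function by $O(\theta^{1/16})$; see Theorem~2.1 in~\cite{MOO}.
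In the Gaussian case, every interval of length $t$ has probability $O(\sqrt{t})$~\cite{CW}.
Together, these give (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.predict}]
For $\rho\in\mathbb{R}^J$, let $\overline\rho$ denote its average coordinate, and put $\|\rho\|_{\av}:=\|\rho\|/\sqrt{J}$.
Suppose the walk is $\epsilon$-regular as in Lemma~\ref{lem.structure}, and let $b_0<\cdots<b_J$ be consecutive cuts of $\mathcal{C}$.
Let $\Pi$ be the maximum of $|P|$ on $[b_0,b_J+\ell]$.
An even subdivision of $[b_0,b_J)$ into $J$ intervals has every $|\rho_j|\leq|\overline\rho|+1$, so comparing with it in Lemma~\ref{lem.springs} gives
\[
\|\rho\|_{\av}^2\lesssim(1+|\overline\rho|)^2+(1+\Pi/w)\big(\|\rho\|_{\av}+1+|\overline\rho|\big).
\]
It follows that
\begin{equation}
\label{eq.apriori}
\|\rho\|_{\av}\lesssim1+|\overline\rho|+\Pi/w.
\end{equation}

For (a), use all the cuts, with $\ell=\lfloor L\rfloor$ and $u_0=0$, so that $0\leq\overline\rho<1$.
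The $j$th cut of $\mathcal{C}$ is within $k\|\rho\|_{\av}$ of $j\ell$, and that of $\mathcal{G}$ is within $k$ of $j\ell$.
So for a regular walk, $\dist(\mathcal{C},\mathcal{G})\lesssim\frac{k^2}{n}(1+\Pi/w)$.
Lemma~\ref{lem.forces}(a) gives $\mathbb{E}\Pi\lesssim L^2\sqrt{k}$, and the walk is irregular with probability $O(ke^{-cw/L})=O(n/w)$.
Since $\dist\leq1$, this proves (a).

For (b), we select a small constant $\delta$, put $\epsilon:=\delta$, and then take $\Lambda$ large in terms of $\delta$.
Until the last line, implicit constants do not depend on $\delta$.
Let $K$ be the largest even integer such that $K\leq\max\{2,k/2\}$ and $K^{3/2}L/w\leq\delta^2$, and put
\[
\gamma:=\frac{K^{3/2}L}{w},
\qquad
\sigma:=\frac{\gamma L}{K}=\frac{L^2\sqrt{K}}{w}.
\]
Our hypotheses ensure that $K\geq2$, that $\delta^2\mathsf{err}\lesssim\gamma\leq\delta^2$, and that $\sigma\geq\gamma n/k^2\geq1/\delta$.
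We assume $\mathbb{E}\dist(\mathcal{C},\mathcal{G})\leq\delta^2\gamma$ and seek a contradiction.

\textit{Step 1: Some run of $K$ clusters is well predicted.}
Among the partitions into $k$ intervals with lengths within $1\%$ of $L$, let $\mathcal{G}'$ be closest to $\mathcal{G}$.
For a regular walk, $\dist(\mathcal{C},\mathcal{G}')\leq2\dist(\mathcal{C},\mathcal{G})$.
Let $\beta_j$ be the cuts of $\mathcal{G}'$, and let $y_j$ be the distance from $\beta_j$ to the nearest cut of $\mathcal{C}$.
The $y_j$ indices just before $\beta_j$ and the $y_j$ indices starting at $\beta_j$ lie in one cluster of $\mathcal{C}$ but in different clusters of $\mathcal{G}'$, so one of these two groups is entirely misclassified.
Each index is in at most two groups, and so $\sum_jy_j\leq4n\dist(\mathcal{C},\mathcal{G})$.

Average over the $k-K+1\geq k/2$ runs of $K$ consecutive clusters of $\mathcal{G}'$ and apply Markov's inequality.
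We obtain a deterministic run, whose cuts we renumber $\beta_0,\ldots,\beta_K$, and an event $\Omega_0$ of probability at least $0.99$ on which the walk is regular and
\begin{equation}
\label{eq.close}
y_0+y_{K/2}+y_K+\frac1K\sum_{j=0}^Ky_j\leq\delta\gamma L.
\end{equation}

On $\Omega_0$, let $b_0<\cdots<b_J$ be the cuts of $\mathcal{C}$ from the one nearest $\beta_0$ to the one nearest $\beta_K$.
The number $J$ is random, but it is within $3\%$ of $K$.
Let $J_0$ be an integer median of $J$ conditioned on $\Omega_0$, and make the deterministic choices
\[
u_0:=\beta_0,
\qquad
\ell:=\lfloor(\beta_K-\beta_0)/J_0\rfloor\in[0.95L,1.05L].
\]
By Lemma~\ref{lem.forces}, there is an event $\Omega\subseteq\Omega_0$ of probability at least $0.9$ on which
\begin{equation}
\label{eq.typical}
\Pi\lesssim w\sigma,
\qquad
|P(u_j+v)-P(u_j)|\lesssim\delta w\sigma\quad\text{for }0\leq j\leq J_0,\ |v|\leq\delta\ell.
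\end{equation}
Since $J\overline\rho=(J_0-J)\ell+O(K+\delta\gamma L)$, it follows from \eqref{eq.apriori} that on $\Omega$,
\begin{equation}
\label{eq.strain}
|\overline\rho|\lesssim|J-J_0|\frac{L}{K}+\delta\sigma,
\qquad
\|\rho\|_{\av}\lesssim|J-J_0|\frac{L}{K}+\sigma.
\end{equation}

\textit{Step 2: On $\Omega$, we have $J=J_0$.}
Otherwise, since $J_0$ is a median, $\Omega$ contains two outcomes whose counts satisfy $J'\leq J_0\leq J$ and $D:=J-J'\geq1$.
We show that their cuts drift out of phase too gradually for both to satisfy \eqref{eq.close}.

For the first outcome, let $h\colon\mathbb{R}\to\mathbb{R}$ linearly interpolate $h(b_j)=j$, with slope $1/\ell$ outside $[b_0,b_J]$.
By \eqref{eq.strain} and $\sigma\leq L/K$,
\[
\int_{\mathbb{R}}\Big(\frac{dh}{ds}-\frac1\ell\Big)^2ds
=\sum_{j=1}^J\frac{\rho_j^2}{(\ell+\rho_j)\ell^2}\lesssim\frac{D^2}{KL}.
\]
The same holds for the function $\tilde h$ of the second outcome.
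Put $\phi_j:=h(\beta_j)-\tilde h(\beta_j)$.
Cauchy--Schwarz, the bounds on the slopes, and \eqref{eq.close} respectively give
\[
\sum_{j\in[K]}(\phi_{j+1}-\phi_j)^2\lesssim\frac{D^2}{K},
\qquad
|\phi_{j+1}-\phi_j|\leq\frac18,
\qquad
|\phi_0|+|\phi_K-D|\lesssim\delta.
\]
Let $B$ be the set of $j\in[K]$ for which $\phi_j$ is at least $\frac14$ from $\mathbb{Z}$.
The sequence $\phi$ crosses the real interval $[i+\frac14,i+\frac34]$ for each $i\in[D]$, and so
\[
\frac{D}{4}\leq\sum_{j\in B}|\phi_{j+1}-\phi_j|\lesssim D\sqrt{|B|/K}.
\]
Thus, $|B|\gtrsim K$.
On the other hand, $h(\beta_j)$ is within $O(y_j/L)$ of an integer, and similarly for $\tilde h$, so \eqref{eq.close} implies $|B|\lesssim\delta K$.
This is impossible for small $\delta$.

\textit{Step 3: The cuts respond linearly to the forces.}
Work on $\Omega$, where now $|\overline\rho|\lesssim\delta\sigma$ and $\|\rho\|_{\av}\lesssim\sigma$.
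Define $z\in\mathbb{R}^J$ by
\[
z_j:=\frac3w\bigg(\frac1J\sum_{i=1}^JP(u_i)-P(u_j)\bigg),
\]
so that $\overline{z}=0$ and $|z_j|\lesssim\sigma$.
Round $z+\overline\rho1$ to an integer vector $\rho^*$ with the same sum, changing each coordinate by at most $1$.
Then $\rho^*$ describes a competing subdivision of $[b_0,b_J)$, and $\|\rho^*-z\|_{\av}\lesssim\delta\sigma$.

In both subdivisions, the $j$th cut is within $O(K\sigma)=O(\delta^2L)$ of $u_j$.
By \eqref{eq.typical}, the $j$th summand in Lemma~\ref{lem.springs} therefore equals
\[
\frac{w}{6}\rho_j^2+\rho_jP(u_j)+O\big(\delta w\rho_j^2+\delta w\sigma|\rho_j|\big),
\]
and likewise for $\rho^*$.
Up to a common additive constant, the two costs are then $\frac{wJ}{6}(\|\rho-z\|_{\av}^2+O(\delta\sigma^2))$ and $\frac{wJ}{6}(\|\rho^*-z\|_{\av}^2+O(\delta\sigma^2))$.
Optimality forces $\|\rho-z\|_{\av}\lesssim\sqrt{\delta}\sigma$.
Summing the first $j$ coordinates gives
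\begin{equation}
\label{eq.response}
b_j=u_j+\frac3w\sum_{i=1}^{J-1}\Big(\min\{i,j\}-\frac{ij}{J}\Big)\xi(u_i)+O(\sqrt{\delta}\gamma L).
\end{equation}

\textit{Step 4: The middle cut cannot be predicted.}
On $\Omega$, some $b_j$ is within $\delta\gamma L$ of $\beta_{K/2}$.
Since $|b_j-u_j|\lesssim\delta^2L$, this $j$ is the index of the $u_j$ nearest $\beta_{K/2}$.
In particular, $j$ is deterministic and lies in $[0.4J,0.6J]$.
The weights $g_i:=\min\{i,j\}-ij/J$ are then nonnegative with $\|g\|\asymp K^{3/2}$.
By \eqref{eq.response}, on $\Omega$, the sum $\sum_ig_i\xi(u_i)$ is within $O(\sqrt{\delta}\gamma Lw)=O(\sqrt{\delta}\ell^2\|g\|)$ of a fixed number.
Since $w\geq KL/\delta^2\geq J\ell$, Lemma~\ref{lem.forces}(c) yields
\[
0.9\leq\mathbb{P}(\Omega)\lesssim\delta^{1/4}+\ell^{-1/16},
\]
which is false for small $\delta$ and large $\Lambda$.
Hence $\mathbb{E}\dist(\mathcal{C},\mathcal{G})>\delta^2\gamma\gtrsim\mathsf{err}$.
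\end{proof}

\section{Equal clusters require even larger windows}

Take $k=2$ and $n$ even.
Moving the cut one step from the midpoint raises the expected objective by only $w/3$, whereas for $w\geq n$, the objective has standard deviation of order $\sqrt{w}\,n^{5/2}$.
Concentration of the objective would therefore pin down the cut only once $w\gg n^5$.
However, most of this noise is shared by the competing partitions.
In this section, we show that the true threshold is $n^2$.

We assume that $k$ divides $n$, so that there is exactly one balanced partition.

\begin{theorem}
\label{thm.exact}
Suppose $n\to\infty$, $k$ divides $n$, $n\geq k^2$, and $w\geq\Lambda\frac{n}{k}\log k$.
\begin{itemize}
\item[(a)]
If $w\gg n^2/k^{3/2}$, then with probability tending to $1$, the balanced partition is the unique optimal partition.
\item[(b)]
If $w\ll n^2/k^{3/2}$, then with probability tending to $1$, the balanced partition is not optimal.
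\end{itemize}
\end{theorem}

For fixed $k$, the condition in (a) reads $m-w\ll\sqrt{m}$.
That is, the walk leaves no trace on the partition only when each window contains all but $o(\sqrt{m})$ of its entries.

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
Take $\ell=L$ and $u_0=0$, and note that $L\geq\sqrt{n}\to\infty$ and $n^2/k^{3/2}=L^2\sqrt{k}$.

For (a), fix a small $\epsilon$.
By Lemmas~\ref{lem.regular} and~\ref{lem.forces}(a), with probability tending to $1$, the walk is $\epsilon$-regular and $|P|\leq w/24$ on $[0,n+L]$.
Then Lemma~\ref{lem.structure} allows us to apply Lemma~\ref{lem.springs} to any optimal partition.
Since $\sum_j\rho_j=0$, its objective exceeds that of the balanced partition by at least
\[
\frac{w}{12}\sum_j\rho_j(\rho_j-1)-\frac{w}{24}\sum_j|\rho_j|\geq\frac{w}{24}\sum_j\rho_j^2,
\]
and so $\rho=0$.

For (b), put $J:=\min\{k,\lfloor w/L\rfloor\}\geq2$ and $\theta:=w/(L^2\sqrt{J})$.
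Then $\theta\to0$: this is the hypothesis when $J=k$, and otherwise $w<n$, in which case $\theta\lesssim\sqrt{k}/L\leq L^{-1/2}$.
Starting from the balanced partition, move the cuts $L,2L,\ldots,(J-1)L$ all one step right, or all one step left.
By Lemma~\ref{lem.springs}, the objective changes by $\tau-S$ or $\tau'+S'$, respectively, where
\[
S:=\sum_{i=1}^{J-1}\xi(iL),
\qquad
S':=\sum_{i=1}^{J-1}\xi(iL-1),
\qquad
\mathbb{E}|\tau|,\ \mathbb{E}|\tau'|\lesssim w.
\]
If the balanced partition is optimal, then both changes are nonnegative, and so
\[
|S|\leq Y:=|\tau|+|\tau'|+|S-S'|.
\]
By \eqref{eq.frobenius}, $\mathbb{E}Y\lesssim w+L\sqrt{J}\lesssim w$.
By Markov's inequality and Lemma~\ref{lem.forces}(c), the balanced partition is optimal with probability at most
\[
\mathbb{P}\{Y>w/\sqrt{\theta}\}+\mathbb{P}\{|S|\leq\sqrt{\theta}L^2\sqrt{J}\}
\lesssim\theta^{1/2}+\theta^{1/4}+L^{-1/16}\to0.
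\qedhere
\]
\end{proof}

\section{Discussion}

We located three thresholds at which the clusters of a random walk's windows lose their dependence on the walk.
Two problems remain open.

First, Theorem~\ref{thm.intervals} identifies only the order of its threshold, and our constants are far too large to be compared with small experiments.
The proof suggests a competition between grouping windows by time and grouping them by shape.
As $k\to\infty$, is there a constant $c^*$ such that the probability of interval clusters jumps from $0$ to $1$ at $w=c^*\frac{n}{k}\log k$?

Second, the linear formula \eqref{eq.response} only describes runs of at most about $(w/L)^{2/3}$ clusters.
Over longer runs, the cuts move far enough to change the forces that act on them.
When $\frac{n}{k}\log k\ll w\ll n\sqrt{k}$ and $n\gg k^2$, Theorem~\ref{thm.predict} says that every guess is wrong on a constant fraction of the windows, but it does not identify the fraction.
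Is the position of a typical cut asymptotically uniform modulo $n/k$ in this range?

\end{document}
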